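# A short proof of posterior concentration from interventional and observational samples in Bayesian Causal Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the large-sample behavior of the posterior over causal structures in the bivariate Gaussian linear Structural Equation Model (SEM) with unknown noise variances. The main theorem of Lungu, Dhir, van der Wilk and Kontoyiannis (2026) concerns $N$ samples, of which $n\approx\eta N$ are observational and the rest interventional. It states that the posterior probability of a connected true graph tends to $1$ exponentially fast, with an explicit exponent for each causal direction.

We prove this theorem from first principles in about a page, with no Laplace expansion and no relative entropy calculation. Up to factors $e^{o(N)}$, the posterior weights of the three graphs are in the proportion
$$(1-\rho_{\rm mix}^2)^{-N/2}\;:\;(1-\rho_{\rm obs}^2)^{-n/2}\;:\;1,$$
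where $\rho_{\rm mix}$ and $\rho_{\rm obs}$ are the limiting uncentered correlations of the pooled and the observational data. Both exponents follow by substitution. The priors need not be smooth. We use only a support condition, which is tacit in the original proof and cannot be dropped. The same lemmas give short proofs of the other three limit theorems of that paper.

## 1 Introduction

Causal discovery asks which Directed Acyclic Graph (DAG) generated a set of data. A Bayesian answer is a posterior distribution over graphs, and a basic question is how quickly it settles on the true one. For two jointly Gaussian variables with unknown noise variances, observation alone cannot orient the edge. Interventions can (Pearl, 2009), but they are usually the more expensive kind of data.

Lungu et al. (2026) quantified this trade-off. Their main result, Theorem 4.1, gives the exact exponential rate at which the posterior identifies a connected graph, as a function of the observational fraction $\eta$. They also found the limiting posterior in the absence of interventions, and an $O_p(N^{-1/2})$ rate for the empty graph. Their proof verifies the regularity conditions of Kass et al. (1990), applies the resulting Laplace expansion, and evaluates weighted sums of relative entropies separately for each causal direction.

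In this work we replace these steps by two observations. First, the normalized log-likelihood is *affine* in the sample second moments and the observational fraction. Its supremum over any set of parameters is therefore convex in these quantities, and hence continuous. Together with Fatou's lemma, this determines the exponential growth rate of the marginal likelihood for every prior.

Second, it is easier to compare each graph with the *empty* graph than with the true one. Adding an edge multiplies one residual sum of squares by $1-\rho^2$, whichever graph generated the data. One formula then covers both causal directions.

We keep the theorem numbering of Lungu et al. (2026). The whole proof of Theorem 4.1 is in Appendices A and B. It relies on the strong law of large numbers, Fatou's lemma, and the continuity of a finite convex function on an open convex subset of $\mathbb R^d$ (Rockafellar, 1970, Theorem 10.1). Appendices C–E treat the support condition and the other three theorems.

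## 2 Related work

To our knowledge, the only earlier proof of Theorem 4.1 is that of Lungu et al. (2026). A similar split between exponential and polynomial rates was found by Lungu et al. (2025) for known, equal noise variances. There, Gaussian priors give the marginal likelihood in closed form. Closed forms also exist for the priors behind the Bayesian Gaussian equivalent (BGe) score (Geiger and Heckerman, 2002), but not for general priors. The node-by-node likelihood that we use for mixed data is that of Hauser and Bühlmann (2015), who proved consistency of the BIC in this setting.

That a marginal likelihood grows at the rate of the maximized likelihood is a classical principle. It underlies the work of Berk (1966, 1970) on misspecified models and the derivation of the BIC by Schwarz (1978). Macci and Piccioni (2023) use convex analysis to obtain posterior large deviations in exponential families, with a rate that depends on the support of the prior. Shalizi (2009) and Chatterjee et al. (2017) give very general versions, under six assumptions that include the existence of suitable sieves.

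Our Lemma A.2 is an instance of this principle, and we claim no novelty for its ingredients. In particular, its lower bound is the argument of Schwartz (1965), as in Ghosh and Ramamoorthi (2003, Lemma 4.4.1). Our contribution is to reduce the causal theorem to a form in which the principle takes a few lines to prove and the exponents can be read off directly. None of the results in this section is used in our proofs.

## 3 Non-identifiable setting

Consider the model
$$X(1)=uX(2)+\epsilon(1),\qquad X(2)=vX(1)+\epsilon(2),\tag{1}$$
with independent noise terms $\epsilon(i)\sim N(0,\tau_i^2)$. There are three structures:

| Structure | Graph | $(u,v)$ |
|---|---|---|
| $S^1$ | $X(2)\to X(1)$ | $(w,0)$ |
| $S^2$ | $X(1)\to X(2)$ | $(0,w)$ |
| $S^3$ | no edge | $(0,0)$ |

Under $S^k$ the parameter $\theta=(w,\tau_1^2,\tau_2^2)$ ranges over $\Theta_k$, where $\Theta_1=\Theta_2=\mathbb R\times(0,\infty)^2$ and $\Theta_3=\{0\}\times(0,\infty)^2$. The true parameter is $\theta^*=(w^*,\tau_1^{*2},\tau_2^{*2})$.

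Each structure has prior probability $1/3$. Given $S^k$, the prior on $\theta$ is a Borel probability measure $\pi_k$ on $\Theta_k$, and we write $p_k$ for its Lebesgue density when it has one. For data $\mathcal D$ with likelihood $f$,
$$\pi(S^k\mid\mathcal D)\;\propto\;\int_{\Theta_k}f(\mathcal D\mid S^k,\theta)\,\pi_k(d\theta).$$

Let $\mathcal D_{\rm obs}=(X_i)_{1\le i\le n}$ be i.i.d. samples from (1). The law of $X$ under $(S^1,\theta)$ equals its law under $(S^2,\gamma(\theta))$, where
$$\gamma(w,\tau_1^2,\tau_2^2)=\Big(\frac{w\tau_2^2}{w^2\tau_2^2+\tau_1^2},\;w^2\tau_2^2+\tau_1^2,\;\frac{\tau_1^2\tau_2^2}{w^2\tau_2^2+\tau_1^2}\Big).$$
Observational data thus leave the orientation of an edge to the priors.

**Theorem 3.1** (Lungu et al., 2026)**:** Suppose the priors have continuous densities. If the true structure is $S^1$, with $w^*\ne0$ and $p_1(\theta^*)>0$, then
$$\pi(S^1\mid\mathcal D_{\rm obs})\xrightarrow{a.s.}\frac1{1+r},\qquad r:=\frac{\tau_2^{*2}}{w^{*2}\tau_2^{*2}+\tau_1^{*2}}\cdot\frac{p_2(\gamma(\theta^*))}{p_1(\theta^*)}.$$

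**Remark 1:** We evaluate $p_2$ at $\gamma(\theta^*)$, as in the original proof and its push-forward formulation. The original display has $\theta^*$ in this place.

The absence of an edge can be learned from observation, at a polynomial rate.

**Theorem 3.2** (Lungu et al., 2026)**:** Suppose the priors have continuous densities. If the true structure is $S^3$ and $p_3(\theta^*)>0$, then
$$\sqrt n\,\big(1-\pi(S^3\mid\mathcal D_{\rm obs})\big)=O_p(1).$$

## 4 Identifiability via Interventional Data

Fix $y\in\mathbb R$. Under the intervention that sets the second node to $y$, a sample has the form $Y=(uy+\epsilon(1),\,y)^\intercal$. Let $(X_i)$ and $(Y_j)$ be independent i.i.d. sequences of observational and interventional samples. The dataset $\mathcal D_{\rm mix}$ consists of the first $n=n_N$ of the former and the first $m=N-n$ of the latter. We assume $n/N\to\eta\in(0,1)$ and write $\bar\eta=1-\eta$.

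Define the positive definite matrices
$$Q=\eta\,\mathbb E[XX^\intercal],\qquad M=Q+\bar\eta\,\mathbb E[YY^\intercal],$$
and their squared correlations
$$\rho_{\rm obs}^2=\frac{Q_{12}^2}{Q_{11}Q_{22}},\qquad\rho_{\rm mix}^2=\frac{M_{12}^2}{M_{11}M_{22}}.\tag{2}$$
The gains of the three structures over the empty graph are
$$I_1=-\frac12\log(1-\rho_{\rm mix}^2),\qquad I_2=-\frac\eta2\log(1-\rho_{\rm obs}^2),\qquad I_3=0.\tag{3}$$
By Lemma A.1, they are achieved at the best-fitting parameters
$$\begin{aligned}
\theta_\infty^1&=\big(M_{12}/M_{22},\;M_{11}(1-\rho_{\rm mix}^2),\;Q_{22}/\eta\big),\\
\theta_\infty^2&=\big(Q_{12}/Q_{11},\;M_{11},\;Q_{22}(1-\rho_{\rm obs}^2)/\eta\big),\\
\theta_\infty^3&=\big(0,\;M_{11},\;Q_{22}/\eta\big).
\end{aligned}\tag{4}$$
For the true structure this point is $\theta^*$. Our only assumption on the priors is
$$\theta_\infty^1\in\operatorname{supp}\pi_1\quad\text{and}\quad\theta_\infty^2\in\operatorname{supp}\pi_2.\tag{P}$$
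It holds for every $\theta^*$, $y$ and $\eta$ if $\pi_1$ and $\pi_2$ have positive densities.

**Theorem 4.1** (Main theorem; Lungu et al., 2026)**:** Let the priors be any probability measures satisfying (P). If the true structure is $S^1$, then as $N\to\infty$,
$$\frac1N\log\Big(\frac1{\pi(S^1\mid\mathcal D_{\rm mix})}-1\Big)\xrightarrow{a.s.}-D_{12}(\eta),$$
where, with $\sigma_{1,X}^2=w^{*2}\tau_2^{*2}+\tau_1^{*2}$ and $\sigma_{1,Y}^2=w^{*2}y^2+\tau_1^{*2}$,
$$D_{12}(\eta)=\frac12\log\frac{\eta\sigma_{1,X}^2+\bar\eta\sigma_{1,Y}^2}{(\sigma_{1,X}^2)^\eta(\tau_1^{*2})^{\bar\eta}}.\tag{5}$$
If the true structure is $S^2$, then
$$\frac1N\log\Big(\frac1{\pi(S^2\mid\mathcal D_{\rm mix})}-1\Big)\xrightarrow{a.s.}-D_{21}(\eta),$$
where, with $\sigma_{2,Y}^2=w^{*2}\tau_1^{*2}+\tau_2^{*2}$,
$$D_{21}(\eta)=\frac12\log\Big(1-\frac{\eta^2w^{*2}\tau_1^{*2}}{\eta\sigma_{2,Y}^2+\bar\eta y^2}\Big)+\frac\eta2\log\frac{\sigma_{2,Y}^2}{\tau_2^{*2}}.\tag{6}$$
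If $w^*\ne0$, both exponents are strictly positive for every $y$.

**Remark 2:** The original statement assumes four-times differentiable densities and does not mention their support. Its proof absorbs the logarithm of the prior density at each maximum likelihood estimator (MLE) into a remainder term, and so tacitly assumes that the density does not vanish there. The MLEs converge to the points (4), so this assumption implies (P). Smoothness alone is not enough: Appendix C gives $C^\infty$ priors for which the conclusion fails. Formula (10) gives the limit for all priors, whether or not (P) holds. We have likewise made positivity at $\theta^*$ explicit in the other three theorems.

**Remark 3:** Formula (6) is the exponent derived in Appendix E of Lungu et al. (2026). Their display (9) has a misprint, which places the power $\eta/2$ inside the factor $\frac12\log$.

For the empty graph, the bound is the same as without interventions.

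**Theorem 4.2** (Lungu et al., 2026)**:** Under the assumptions of Theorem 3.2,
$$\sqrt N\,\big(1-\pi(S^3\mid\mathcal D_{\rm mix})\big)=O_p(1).$$

## 5 Interpretation

### 5.1 Analysis of Convergence Rates

The two exponents come from one expression: $D_{12}=I_1-I_2$ when $S^1$ is true, and $D_{21}=I_2-I_1$ when $S^2$ is true. An edge into node 1 is fitted on all $N$ samples, so it is scored by the pooled correlation. An edge into node 2 is cut by the intervention, so it is scored by the observational correlation, with weight $\eta$.

The table shows what happens to each step of the original proof.

| Step | Lungu et al. (2026) | Present proof |
|---|---|---|
| Marginal likelihood | Laplace expansion, after checking derivatives up to order six and the Hessian | A supremum bound and Fatou's lemma |
| Non-compact parameter space | Uniform convergence on a compact set, and three tail cases | A supremum of affine functions is convex |
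| Exponents | Limits of the MLEs and weighted relative entropies, for each direction | The difference $I_1-I_2$ |
| Empty graph | Two further exponents, computed and compared | $I_1,I_2\ge0$ |

The distribution of the data enters the proof only through the convergence of second moments. Theorem 4.1 therefore also holds when the Gaussian likelihood is applied to data with independent, centered, non-Gaussian noise of the same variances.

### 5.2 Application to BGe-type Priors

The priors in the simulations of Lungu et al. (2026) have inverse-gamma variances and a conditionally Gaussian edge weight. Their densities are continuous and positive, so all four theorems apply for every choice of hyper-parameters.

## 6 Conclusions

The exponential concentration theorem of Lungu et al. (2026) reduces to comparing two least-squares fits. Convexity and Fatou's lemma carry this comparison over to the posterior, and the priors affect the exponent only through their supports. Continuous prior densities are used only for the finer results, namely the observational limit and the polynomial rate for the empty graph.

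---

# Supplementary Material

## A Some Lemmata

Let $\mathcal T\subset\mathbb R^7$ be the open convex set of triples consisting of two positive definite $2\times2$ matrices and a positive number. Put
$$Q_N=\frac1N\sum_{i\le n}X_iX_i^\intercal,\qquad M_N=Q_N+\frac1N\sum_{j\le m}Y_jY_j^\intercal.$$
By the strong law of large numbers, almost surely
$$T_N:=(M_N,Q_N,n/N)\longrightarrow T:=(M,Q,\eta)\in\mathcal T.\tag{7}$$
We fix a realization satisfying (7), and take $N$ large enough that $T_N\in\mathcal T$.

For any $T=(M,Q,\eta)\in\mathcal T$ and $\theta\in\Theta_k$, with $(u,v)$ as in Section 3, define
$$L_k(\theta;T)=-\frac12\Big[\log\tau_1^2+\frac{a(u)}{\tau_1^2}+\eta\log\tau_2^2+\frac{b(v)}{\tau_2^2}\Big],\tag{8}$$
where
$$a(u)=M_{11}-2uM_{12}+u^2M_{22},\qquad b(v)=Q_{22}-2vQ_{12}+v^2Q_{11}.$$
At $T_N$, the quantities $Na(u)$ and $Nb(v)$ are the sums of squares of the $N$ residuals at node 1 and the $n$ residuals at node 2. The likelihood is therefore $(2\pi)^{-(N+n)/2}e^{NL_k(\theta;T_N)}$, and
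$$\pi(S^k\mid\mathcal D_{\rm mix})=\frac{Z_k}{Z_1+Z_2+Z_3},\qquad Z_k:=\int e^{NL_k(\theta;T_N)}\,\pi_k(d\theta).\tag{9}$$

**Lemma A.1.** *Let $T\in\mathcal T$, and define $I_k$ and $\theta^k_\infty$ by (2)–(4). Then $L_k(\cdot\,;T)$ has the unique maximizer $\theta_\infty^k$, and its maximum is $H+I_k$, where*
$$H=-\tfrac12\big[1+\log M_{11}+\eta+\eta\log(Q_{22}/\eta)\big].$$

*Proof.* Positive definiteness gives $a,b>0$. Since $\log x\le x-1$, with equality only at $x=1$, the unique best variances in (8) are $\tau_1^2=a(u)$ and $\tau_2^2=b(v)/\eta$. They give the value
$$H-\frac12\log\frac{a(u)}{M_{11}}-\frac\eta2\log\frac{b(v)}{Q_{22}}.$$
Both ratios equal $1$ at zero. Completing the square shows that the first has minimum $1-\rho_{\rm mix}^2$, attained only at $u=M_{12}/M_{22}$. The second has minimum $1-\rho_{\rm obs}^2$, attained only at $v=Q_{12}/Q_{11}$. ∎

**Lemma A.2.** *For a nonempty set $F\subseteq\Theta_k$, let $G_F(T)=\sup_{\theta\in F}L_k(\theta;T)$.*

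*(i) $G_F$ is continuous on $\mathcal T$.*

*(ii) If $F=\operatorname{supp}\pi_k$, then $\frac1N\log Z_k\to G_F(T)$.*

*Proof.* (i) By (8), $L_k(\theta;T)$ is affine in $T$, so $G_F$ is convex. It is finite on the open convex set $\mathcal T$ by Lemma A.1, and hence continuous there.

(ii) Since $\pi_k(F)=1$, we have $\frac1N\log Z_k\le G_F(T_N)\to G_F(T)$. Conversely, let $c<G_F(T)$. The open set $\{\theta:L_k(\theta;T)>c\}$ meets $F$, so it has positive prior mass. At each of its points, $e^{N(L_k(\theta;T_N)-c)}\to\infty$. Fatou's lemma gives $e^{-Nc}Z_k\to\infty$, so $\liminf\frac1N\log Z_k\ge c$. ∎

## B Proof of Theorem 4.1

By the two lemmas, for arbitrary priors,
$$\frac1N\log Z_k\to H+I_k-\delta_k,\qquad\delta_k:=H+I_k-\sup_{\operatorname{supp}\pi_k}L_k(\cdot\,;T)\in[0,\infty),$$
and $\delta_k=0$ if $\theta_\infty^k\in\operatorname{supp}\pi_k$. A sum of two positive terms is within a factor $2$ of the larger one, so (9) gives
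$$\frac1N\log\Big(\frac1{\pi(S^k\mid\mathcal D_{\rm mix})}-1\Big)\longrightarrow\max_{j\ne k}(I_j-\delta_j)-(I_k-\delta_k).\tag{10}$$
Under (P) we have $\delta_1=\delta_2=0$, while $I_3-\delta_3\le0\le\min(I_1,I_2)$. The limit is thus $I_2-I_1$ for $k=1$, and $I_1-I_2$ for $k=2$. It remains to substitute the correlations. We drop the stars from the true parameters.

**True structure $S^1$.** In both kinds of sample, the first coordinate is $w$ times the second plus independent noise. Hence $M_{12}=wM_{22}$ and $M_{11}=w^2M_{22}+\tau_1^2=\eta\sigma_{1,X}^2+\bar\eta\sigma_{1,Y}^2$. With the same calculation for $\mathbb E[XX^\intercal]$, this gives
$$1-\rho_{\rm mix}^2=\frac{\tau_1^2}{\eta\sigma_{1,X}^2+\bar\eta\sigma_{1,Y}^2},\qquad1-\rho_{\rm obs}^2=\frac{\tau_1^2}{\sigma_{1,X}^2}.$$
By (3) and (5), $I_1-I_2=D_{12}(\eta)$.

**True structure $S^2$.** Here
$$\mathbb E[XX^\intercal]=\begin{bmatrix}\tau_1^2&w\tau_1^2\\w\tau_1^2&\sigma_{2,Y}^2\end{bmatrix},\qquad\mathbb E[YY^\intercal]=\begin{bmatrix}\tau_1^2&0\\0&y^2\end{bmatrix},$$
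so that
$$\rho_{\rm mix}^2=\frac{\eta^2w^2\tau_1^2}{\eta\sigma_{2,Y}^2+\bar\eta y^2},\qquad1-\rho_{\rm obs}^2=\frac{\tau_2^2}{\sigma_{2,Y}^2}.$$
By (3) and (6), $I_2-I_1=D_{21}(\eta)$.

**Positivity.** Let $w\ne0$. Bernoulli's inequality states that $1+\eta x>(1+x)^\eta$ for $x>-1$, $x\ne0$. Under $S^1$, take $x=w^2\tau_2^2/\tau_1^2$. Since $M_{22}\ge\eta\tau_2^2$,
$$e^{2I_1}\ge1+\eta x>(1+x)^\eta=e^{2I_2}.$$
Under $S^2$, take $x=-\rho_{\rm obs}^2$. Since $\rho_{\rm mix}^2\le\eta\rho_{\rm obs}^2$,
$$e^{-2I_1}\ge1+\eta x>(1+x)^\eta=e^{-2I_2}.$$
This completes the proof of the main theorem. ∎

## C The support condition

**Lemma C.1.** *Let $T\in\mathcal T$. If $F$ is a nonempty closed subset of $\Theta_k$ and $\theta_\infty^k\notin F$, then $G_F(T)<H+I_k$.*

*Proof.* The quadratics $a$ and $b$ are bounded below by some $a_0>0$. For $\lambda>0$, the function $\lambda\log x+a_0/x$ is bounded below and tends to $\infty$ as $x\to0$ or $x\to\infty$. So on any set $\{L_k(\cdot\,;T)\ge c\}$, both variances stay in a compact subinterval of $(0,\infty)$. Then $a(u)$ and $b(v)$ are bounded there, and so is $w$. These sets are therefore compact, and the supremum over $F$ is attained. The uniqueness in Lemma A.1 finishes the proof. ∎

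Thus $\delta_k=0$ if and only if $\theta_\infty^k\in\operatorname{supp}\pi_k$. Suppose $w^*\ne0$, so that $I_1,I_2>0$. By (10), the conclusion of Theorem 4.1 fails whenever exactly one of the two conditions in (P) fails.

For example, let $S^1$ be true, and let $p_1$ and $p_3$ be smooth and positive. Let $p_2$ be a $C^\infty$ density whose compact support misses $\theta_\infty^2$. The limit in (10) is then
$$\max(I_2-\delta_2,\,0)-I_1<-D_{12}(\eta).$$

We record one more consequence for the remaining proofs. Let $U$ be a bounded open neighborhood of $\theta_\infty^k$ in $\Theta_k$. By Lemmas A.2(i) and C.1,
$$R_k(U):=\sup_{\theta\in\Theta_k\setminus U}e^{NL_k(\theta;T_N)}\quad\text{satisfies}\quad\lim_{N\to\infty}\frac1N\log R_k(U)<H+I_k.\tag{11}$$
The three lemmas and (11) also cover purely observational data, with $N=n$, $\eta=1$ and $M=Q$.

## D Proof of Theorem 3.1

Under $S^1$ and $S^2$, the covariance entries $(\operatorname{Var}X(1),\operatorname{Cov}(X(1),X(2)),\operatorname{Var}X(2))$ are, respectively,
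$$c_1(\theta)=(w^2\tau_2^2+\tau_1^2,\;w\tau_2^2,\;\tau_2^2),\qquad c_2(\theta)=(\tau_1^2,\;w\tau_1^2,\;w^2\tau_1^2+\tau_2^2).$$
Both maps are diffeomorphisms onto the positive definite matrices, with absolute Jacobians $\operatorname{Var}X(2)$ and $\operatorname{Var}X(1)$ respectively. Changing variables by $\gamma=c_2^{-1}\circ c_1$ gives
$$Z_2=\int e^{NL_1(\theta;T_N)}q(\theta)\,d\theta,\qquad q(\theta):=\frac{\tau_2^2}{w^2\tau_2^2+\tau_1^2}\,p_2(\gamma(\theta)).$$
Here $q$ is a continuous probability density, and $q(\theta^*)=rp_1(\theta^*)$.

Given $\varepsilon>0$, choose a bounded open neighborhood $U$ of $\theta^*=\theta_\infty^1$ on which $|q-rp_1|\le\varepsilon p_1$. Splitting the integral over $U$ and its complement yields
$$|Z_2-rZ_1|\le\varepsilon Z_1+(1+r)R_1(U).$$
Since $p_1(\theta^*)>0$, Lemma A.2 gives $\frac1N\log Z_1\to H+I_1$, so $R_1(U)/Z_1\to0$ by (11). Hence $Z_2/Z_1\to r$. Finally, $w^*\ne0$ implies $I_1>0$, while $\lim\frac1N\log Z_3\le H$. Thus $Z_3/Z_1\to0$, and the result follows from (9). ∎

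## E Proof of Theorems 3.2 and 4.2

We treat both theorems together, with $N=n$ for Theorem 3.2. Under $S^3$ the matrices $M$ and $Q$ are diagonal, so $I_k=0$ and $\theta_\infty^k=\theta^*$ for every $k$. Since $1-\pi(S^3\mid\mathcal D)\le(Z_1+Z_2)/Z_3$, it suffices to show that $\sqrt N Z_k/Z_3=O_p(1)$ for $k=1,2$.

Define
$$\begin{aligned}
s&=N(M_N)_{22},& z&=N(M_N)_{12}/\sqrt s&&\text{if }k=1,\\
s&=N(Q_N)_{11},& z&=N(Q_N)_{12}/\sqrt s&&\text{if }k=2.
\end{aligned}$$
Almost surely, $s/N$ has a positive limit. The values at node $k$ are i.i.d. $N(0,\tau_k^{*2})$ and independent of those at the other node. Conditioning on the latter shows that $z\sim N(0,\tau_k^{*2})$ exactly.

Write $t=(\tau_1^2,\tau_2^2)$. Completing the square in (8) gives
$$NL_k(w,t;T_N)=NL_3(0,t;T_N)+\frac{z^2-(w\sqrt s-z)^2}{2\tau_k^2}.$$
The densities are continuous and $p_3(\theta^*)>0$. We can therefore choose a bounded open neighborhood $U=(-1,1)\times V$ of $\theta^*$, and a constant $K$, such that on $U$
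$$K^{-1}\le\tau_k^2\le K\qquad\text{and}\qquad p_k(w,t)\le Kp_3(0,t).$$
Apply the bound on $p_k$ to the integral over $U$, and extend the Gaussian integral in $w$ to all of $\mathbb R$. This gives
$$Z_k\le K\sqrt{\frac{2\pi K}{s}}\;e^{Kz^2/2}\,Z_3+R_k(U).$$
After multiplication by $\sqrt N/Z_3$, the first term is $O_p(1)$. The second tends to $0$ almost surely by (11), because $\frac1N\log Z_3\to H$. ∎
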